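# Model-Free Reduction of Stochastic Parity Games with Almost Quadratic Episodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how long the episodes of a model-free reduction from finite turn-based stochastic parity games to stochastic reachability games must be. Let $\tau=np^{-\rho}$, where $n$ is the number of states, $p$ is the least positive transition probability, and $\rho$ is the number of random state-action pairs, capped at $n-1$. For a fixed number $k$ of priorities, the reduction of Hahn et al. needs worst-case episodes of length $\Omega((\tau/\delta)^k)$ to preserve values up to $\delta$. We remove $k$ from the exponent. For every $\gamma\in(0,1/2)$ we give a gadget with at most $(6/\gamma)^k$ states that is independent of the game, reads only priorities, stops with probability $\varepsilon$ in every step, and changes values by $O(\tau\varepsilon^{1/2-\gamma})$. Given $\tau$, a majority vote over repetitions achieves accuracy $\delta$ with episodes of length $O(\tau^{2+\gamma}\log(1/\delta))$. The constants depend on $k$ and $\gamma$. This is almost optimal: for fixed $k\ge2$, $1\le\rho\le n/2$ and $\delta<1/8$, the best episode length of any gadget that reads only priorities and gives the players no choices is $\Theta(\tau^2\log(1/\delta))$.

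**Keywords.** Reinforcement learning, stochastic games, parity objectives, episode length

## 1 Introduction

A model-free reinforcement learner improves its estimates from episodes of play and never builds the transition structure of its environment. To use such a learner for a parity objective, one has to turn the priorities seen along an episode into a reward. The length of the episodes is a central cost of this translation, because the learner receives its reward only at their end.

Hahn, Perez, Schewe, Somenzi, Trivedi and Wojtczak [9] gave such a translation for stochastic parity games with priorities $0,\dots,k-1$. On priority $i$, their gadget ends the episode with probability $\alpha^{k-i}$, and declares player Max the winner if $i$ is odd. Their main result [9, Theorem 4] is that the values of the resulting reachability games converge to the parity values as $\alpha\downarrow0$. Episodes can, however, have expected length $\alpha^{-k}$. For Markov decision processes they avoid the higher powers with a *priority tracker*, and they show that this tracker is incorrect for games.

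Gadgets with one stopping probability per priority also appear in the reduction of Chatterjee and Fijalkow [4] for non-stochastic games. Berthon, Katoen and Zhou [1] determined explicit stopping probabilities under which optimal strategies carry over in the stochastic case. Bozkurt, Wang, Zavlanos and Pajic [2] identify the exponential growth of episodes with $k$ as the obstacle to scaling the approach of [9]. They use the same powers as discounts, and propose to bring them in only when they are needed.

We show that the exponent $k$ can be replaced by any constant above 2, for two-player games and with a finite gadget. The following table gives the worst-case episode length for accuracy $\delta<1/8$, with $k\ge2$ and $\gamma$ fixed and $\tau$ known. The lower bounds are for $1\le\rho\le n/2$.

| Gadget | States | Episode length | Reference |
|---|---|---|---|
| One stopping probability per priority, as in [1, 4, 9] | $1$ | $\Omega((\tau/\delta)^k)$ | Theorem 11 |
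| Multi-scale tracker with majority vote | $O(\log^2(1/\delta))$ | $O(\tau^{2+\gamma}\log(1/\delta))$ | Corollary 8 |
| Best choice-free gadget that reads only priorities | unrestricted | $\Theta(\tau^2\log(1/\delta))$ | Theorems 11 and 12 |

The tracker itself needs no information about the game, and its values converge to the parity values as its parameter tends to 0 (Theorem 7). There are two costs. The constants grow at least exponentially with $k$, so the gain is asymptotic. Moreover, we obtain near-optimal strategies from several value estimates (Corollary 9), whereas in [9] the optimal strategies of one reachability game carry over directly.

The tracker keeps registers that hold the highest priority seen since their last reset, as in Lehtinen's register games [13]. There a player decides when to reset. Here resets are random, at geometrically spaced rates reminiscent of approximate counting [15], and the verdict is a vote among the registers. The analysis uses chains of positions, a variant of the sequences of Calude et al. [3] and Fearnley et al. [8]. It bounds them with a probabilistic analogue of progress measures [11]. For non-stochastic games, time bounds for separating automata were studied by Kozachinskiy and Vyalyi [12], whose automata also read the vertices.

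Section 3 presents the reduction, and Section 4 determines the optimal episode length.

## 2 Preliminaries

We write $[k]=\{0,\dots,k-1\}$ and assume $k\ge2$ throughout.

### 2.1 Stochastic Parity Games

A *stochastic parity game* $\mathbb G$ has a finite set $S$ of states, each owned by player Max or player Min. Each state $s$ has a finite nonempty set $A(s)$ of actions. Each *pair* $(s,a)$ with $a\in A(s)$ has a priority in $[k]$ and a distribution over successor states. The owner of the current state chooses the action. Max wins a run if the highest priority that occurs infinitely often is odd. Strategies may use the history and may randomize. A strategy is *positional* if it fixes one action per state. We write $\mathrm{Val}(\mathbb G,s)$ for the winning probability of Max from $s$ under optimal play.

**Theorem 1** ([5]). *Stochastic parity games are determined, and each player has a positional strategy that is optimal from every state.*

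A pair is *random* if it has more than one successor. Let $n=|S|$, let $p$ be the least positive transition probability, and put
$$\rho=\min\{\text{number of random pairs},\,n-1\},\qquad \tau=\tau(\mathbb G)=n\,p^{-\rho}.$$
A game without random pairs has $\tau=n$.

An *end component* [6] is a nonempty set $E$ of pairs such that every successor of a pair in $E$ is the source of a pair in $E$, and the resulting graph is strongly connected. The union of end components that share a state is an end component.

### 2.2 Monitors

A *monitor* $\mathcal M$ is a finite probabilistic automaton that reads priorities. On each priority it either moves to a state or halts with a verdict, 1 (accept) or 0 (reject). We require that it halts almost surely, however its input is chosen.

In the product $\mathbb G\otimes\mathcal M$, the monitor reads the priorities of the pairs played, using randomness independent of that of $\mathbb G$. Both players see its state. The two verdicts are sinks, and Max wants to reach the accepting one. Thus the product is a stopping stochastic reachability game, and it can be simulated without knowing the transition structure of $\mathbb G$.

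Let $\mathrm{Val}(\mathbb G\otimes\mathcal M,s)$ be its value when $\mathbb G$ starts in $s$ and $\mathcal M$ in its initial state. The *error* of $\mathcal M$ on $\mathbb G$ is
$$\max_{s\in S}|\mathrm{Val}(\mathbb G\otimes\mathcal M,s)-\mathrm{Val}(\mathbb G,s)|.$$
Its *episode length* on $\mathbb G$ is the supremum, over initial states and strategy pairs, of the expected number of priorities read.

A monitor is *memoryless* if it has one state and, on priority $i$, halts with some probability $\alpha_i$ and verdict $i\bmod2$. The reduction of [9, Section 3] is the case $\alpha_i=\alpha^{k-i}$.

### 2.3 Soundness

Fix an optimal positional strategy for each player in $\mathbb G$. In a *0-play*, Max follows his fixed strategy. In a *1-play*, Min follows hers. The initial state and the strategy of the opponent are arbitrary. In a $c$-play, verdict $c$ is therefore the one that the opponent wants.

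We let the run of $\mathbb G$ continue after the monitor halts. The opponent may react to the monitor, but after conditioning on all random choices of the monitor, the opponent follows an ordinary strategy of $\mathbb G$. Probability bounds that hold for all $c$-plays of $\mathbb G$ thus also hold in the product.

Let $s_t$ be the state at *position* $t$, that is, after $t$ steps. Put $Z_c=\{s:\mathrm{Val}(\mathbb G,s)=c\}$. Position $t$ of a $c$-play is *live* if $s_0,\dots,s_t\notin Z_c$. A monitor is *$\eta$-sound* for $\mathbb G$ if, for both $c$ and in every $c$-play, it halts at a live position with verdict $c$ with probability at most $\eta$.

Let $\mathcal M^R$ be the monitor that runs $\mathcal M$ repeatedly along the same run, until one verdict has occurred $R$ times, and then returns that verdict. It has $R^2$ times as many states as $\mathcal M$, and at most $2R-1$ times its episode length.

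**Lemma 2.** *If $\mathcal M$ is $\eta$-sound for $\mathbb G$, then its error on $\mathbb G$ is at most $\eta$, and $\mathcal M^R$ is $(4\eta)^R$-sound.*

*Proof.* A 0-play from $s$ visits $Z_0$ with probability at most $1-\mathrm{Val}(\mathbb G,s)$. Otherwise Min could switch to her optimal strategy on reaching $Z_0$, and hold Max's optimal strategy below the value. So the monitor rejects with probability at most $1-\mathrm{Val}(\mathbb G,s)+\eta$. This bounds the value of the product from below, and 1-plays give the upper bound.

Conditioned on the past, each round of $\mathcal M^R$ is again a $c$-play. It therefore avoids $Z_c$ and ends with verdict $c$ with conditional probability at most $\eta$. For $\mathcal M^R$ to return $c$ at a live position, this must happen in $R$ of the first $2R-1$ rounds. The probability of that is at most $\binom{2R-1}{R}\eta^R\le(4\eta)^R$. ∎

## 3 From Stochastic Parity Games to Reachability Games with Short Episodes

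In this section we construct the monitor and bound its error. The bound rests on two lemmas, one about the monitor and one about the game, which are proved in Sections 3.2 and 3.3.

### 3.1 Quantitative Limit Reachability Theorem

**Definition 3** (Multi-Scale Tracker). Let $L>k$ be odd, let $\varepsilon\in(0,1)$, and put $\beta=\varepsilon^{1/L}$. The states of the tracker $\mathcal T_L^\varepsilon$ are the tuples of *registers* $r_1\le\dots\le r_L$ with values in $[k]$. Initially all registers are 0. On reading priority $w$, the tracker draws a fresh *level* $J\in\{0,\dots,L\}$ with $\Pr(J\ge j)=\beta^j$ for $0\le j\le L$.

- If $J<L$, it resets $r_j$ to 0 for $j\le J$, and replaces $r_j$ by $\max(r_j,w)$ for $j>J$.
- If $J=L$, it halts. The verdict is the parity of the majority of its registers.

Register $j$ thus holds the highest priority of roughly the last $\beta^{-j}$ steps. Intuitively, an opponent who is losing can control the parity only on time scales whose ratios multiply to about $\tau$. All scales together span the ratio $1/\varepsilon$, so the opponent loses the vote once $1/\varepsilon$ is somewhat larger than $\tau^2$. The ratio $1/\beta$ between adjacent scales may be far smaller than $\tau$. This is what removes $k$ from the exponent.

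The following is immediate from the definition.

**Proposition 4.** *The tracker has $\binom{L+k-1}{k-1}$ states, and its episode length is $1/\varepsilon$ on every game. The product is equivalent to a discounted game with the single discount factor $1-\varepsilon$, with reward $\varepsilon$ when most registers are odd and reward 0 otherwise.*

Learning algorithms for discounted games, such as minimax Q-learning [14], therefore apply.

Let $w_t$ be the priority of the step from position $t-1$ to position $t$. For $t<u$, put $\mathrm{top}(t,u)=\max\{w_{t+1},\dots,w_u\}$. A set of positions is a *$c$-chain* if $\mathrm{top}(t,u)$ has parity $c$ for all $t<u$ in the set.

Let $J_1,J_2,\dots$ be the independent levels drawn, with the sequence continued after halting. Position $t$ is *before halting* if $J_1,\dots,J_t<L$. For $j\in[L]$, the *counter* $y_j(t)$ is the number of steps of level $j$ among the first $t$ steps that come after all steps of higher level among them. The counters appear only in the analysis.

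The first lemma says that a frequent majority of parity $c$ forces long $c$-chains.

**Lemma 5.** *Let $B\ge1$ be an integer, and let $r$ be a state of the tracker whose majority parity is $c$. Consider the positions before halting at which the tracker is in state $r$ and all counters are below $B$. For all sequences of priorities and levels, these positions form a union of at most $B^{(L+k)/2}$ $c$-chains.*

The second says that optimal play keeps the opponent's chains short.

**Lemma 6.** *Let $c\in\{0,1\}$, $\theta,\eta\in(0,1]$ and $d=\min(k,\rho)$. Some positions of each run can be designated* exceptional *so that, in every $c$-play,*

1. *each position is exceptional with probability at most $\eta$, and*
2. *every $c$-chain of live, non-exceptional positions has size at most $(4/\theta)^d\,\eta^{-2\theta}\,\tau$.*

**Theorem 7.** *Let $\mathbb G$ be a stochastic parity game with priorities in $[k]$, let $L>k$ be odd, and let $\varepsilon\in(0,1)$. For all $s\in S$,*
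$$|\mathrm{Val}(\mathbb G\otimes\mathcal T_L^\varepsilon,s)-\mathrm{Val}(\mathbb G,s)|\ \le\ \bigl(4+8\ln\tfrac1\varepsilon\bigr)^{2L}\;\tau\;\varepsilon^{(1-k/L)/2},$$
*and the right-hand side also bounds the soundness of the tracker. In particular, $\mathrm{Val}(\mathbb G,s)=\lim_{\varepsilon\downarrow0}\mathrm{Val}(\mathbb G\otimes\mathcal T_L^\varepsilon,s)$.*

*If $\gamma\in(0,1/2)$ and $L$ is the least odd integer with $L\ge k/\gamma$, then the tracker has at most $(6/\gamma)^k$ states, and the bound is at most $C\tau\varepsilon^{1/2-\gamma}$, where $C$ depends only on $k$ and $\gamma$.*

*Proof.* By Lemma 2 it suffices to prove soundness. Fix a $c$-play. Let $X$ be the number of live positions before halting at which the majority parity is $c$. The level $J_{t+1}$ is independent of the play up to position $t$. So the tracker halts at a live position with verdict $c$ with probability at most $\varepsilon\,\mathbb E[X]$.

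Put
$$\lambda=1+2\ln\tfrac1\varepsilon,\qquad B=\bigl\lceil \tfrac2\beta\ln\tfrac1\varepsilon\bigr\rceil\le\tfrac\lambda\beta,\qquad K=\lceil\varepsilon^{-2}\rceil\le2\varepsilon^{-2}.$$
Apply Lemma 6 with $\theta=1/\lambda$ and $\eta=\varepsilon^2$. Since $\varepsilon^{-4/\lambda}\le e^2<8$, its bound on chains is at most $8(4\lambda)^k\tau$. We split the positions counted by $X$ into three groups.

*Positions $t\ge K$.* Their expected number is at most $\sum_{t\ge K}(1-\varepsilon)^t\le e^{-1/\varepsilon}/\varepsilon\le1$.

*Positions $t<K$ that are exceptional or have a counter of at least $B$.* Read the levels backwards from $t$, skipping those below $j$. For $y_j(t)\ge B$, the first $B$ remaining levels must all equal $j$. This has probability at most $(1-\beta)^B\le\varepsilon^2$. The expected size of this group is thus at most $K(L+1)\varepsilon^2\le2L+2$.

*All other positions.* The tracker has at most $2^{L+k-1}$ states. By Lemmas 5 and 6, the number of these positions is always at most
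$$2^{L+k-1}\cdot B^{(L+k)/2}\cdot8(4\lambda)^k\tau\ \le\ 4\cdot2^L8^k\lambda^{L+k}\,\tau\,\varepsilon^{-(1+k/L)/2}\ \le\ \tfrac12(4\lambda)^{2L}\,\tau\,\varepsilon^{-(1+k/L)/2},$$
where we used $k\le L-1$.

As $2L+3\le\frac12(4\lambda)^{2L}$, adding the three groups and multiplying by $\varepsilon$ gives the stated bound.

For the last claim, $L\le k/\gamma+2$, so the number of states is at most $(e(L+k)/k)^k\le(e(1/\gamma+2))^k\le(6/\gamma)^k$. The exponent of $\varepsilon$ is at least $1/2-\gamma/2$, and the logarithmic factor is at most $C\varepsilon^{-\gamma/2}$. ∎

By Lemma 2, any fixed polynomial rate can also be had without knowing the game. For example, with $\gamma=1/6$, the monitor $(\mathcal T_L^\varepsilon)^{3}$ has episode length at most $5/\varepsilon$ and error $O(\tau^3\varepsilon)$. If a bound on $\tau$ is known, the error can be made exponentially small in the episode length.

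**Corollary 8.** *For every $k$ and $\gamma>0$ there is a constant $C'$ with the following property. For all $\bar\tau\ge1$ and $\delta\in(0,1/2]$, there is a monitor with at most $C'\log^2(1/\delta)$ states and episode length at most $C'\bar\tau^{2+\gamma}\log(1/\delta)$. Its error is at most $\delta$ on every game with priorities in $[k]$ and $\tau\le\bar\tau$.*

*Proof.* Apply Theorem 7 with $\frac12-\frac1{2+\gamma}$ in place of $\gamma$, and let $C\ge1$ be its constant. For $\varepsilon=(8C\bar\tau)^{-(2+\gamma)}$, the tracker is $1/8$-sound. Apply Lemma 2 with $R=\lceil\log_2(1/\delta)\rceil$. ∎

**Corollary 9.** *Let $\mathcal M$ be the monitor of Corollary 8, with $\bar\tau\ge\tau(\mathbb G)$. Suppose the values of $\mathbb G'\otimes\mathcal M$ can be estimated within $\delta$ whenever $\mathbb G'$ arises from $\mathbb G$ by disabling actions. Then estimates for at most $\sum_s|A(s)|$ such games yield positional strategies for both players that are $4n^2\delta$-optimal in $\mathbb G$ from every state.*

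*Proof.* Disabling actions does not increase $\tau$, so each estimate is within $2\delta$ of the corresponding parity value. Process the states of Max in turn. At each state, try every action as the only enabled one, and keep an action that maximizes the sum of the $n$ estimated values.

No choice increases any value, and by Theorem 1 some choice preserves all of them. Each step therefore lowers the sum of the values by at most $4n\delta$. The values of the final game are those that the resulting strategy guarantees in $\mathbb G$. The procedure for Min is symmetric, starting again from $\mathbb G$. ∎

### 3.2 Chains Detected by the Tracker

*Proof of Lemma 5.* Put $r_0=0$. Call $j\in[L]$ *flat* if $r_j=r_{j+1}$ and this number has parity $c$. More than $L/2$ indices $j\in[L]$ have $r_{j+1}$ of parity $c$. At most $k/2$ of them have $r_j<r_{j+1}$, because these give distinct positive elements of $[k]$ of parity $c$. So at most $(L+k)/2$ indices are not flat.

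Group the positions by the values of their counters at the non-flat indices. There are at most $B^{(L+k)/2}$ groups. We show that each is a $c$-chain.

Let $t<u$ be in the same group, and let $j=\max\{J_{t+1},\dots,J_u\}<L$. These steps include one of level $j$ and none of higher level. Hence $y_j(u)>y_j(t)$, and so $j$ is flat.

Register $j+1$ is not reset during these steps, and it equals $r_{j+1}$ at position $u$. This gives $\mathrm{top}(t,u)\le r_{j+1}$. If $j\ge1$, register $j$ is reset during these steps, which gives $r_j\le\mathrm{top}(t,u)$. This inequality is trivial for $j=0$. As $j$ is flat, $\mathrm{top}(t,u)=r_j$ has parity $c$. ∎

### 3.3 Escape Probabilities

It remains to prove Lemma 6. The positions of a chain are selected in hindsight, so they are not stopping times. We therefore attach to each live position a label that depends on the future of the run. Positions of a $c$-chain will have distinct labels, and most labels will lie in a small set.

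Fix $c$. Let $D_0$ be the set of pairs $(s,a)$ with $s\notin Z_c$ that are allowed by the fixed strategy of a $c$-play. The highest priority of every end component inside $D_0$ has parity $1-c$. Otherwise the opponent could stay in that component and play all its pairs infinitely often, almost surely. This would beat an optimal strategy with probability 1, and put the states of the component in $Z_c$.

Fix a state $v\notin Z_c$ and put $U_0=S$. For $i=0,1,\dots$, proceed as follows.

- If an end component inside $D_i$ contains $v$, let $E_{i+1}$ be the largest one and $U_{i+1}$ its set of states. Obtain $D_{i+1}$ by deleting from $E_{i+1}$ its pairs of highest priority.
- Otherwise put $h=i$, $E_{h+1}=\emptyset$ and $U_{h+1}=\{v\}$, and stop.

The components $E_1,\dots,E_h$ have distinct highest priorities, all of the same parity. Hence $h+1\le\lceil k/2\rceil+1\le k$.

For $0\le i\le h$, let $\rho_i$ be the smaller of $|U_i|-|U_{i+1}|$ and the number of random pairs in $D_i\setminus E_{i+1}$. Put $q_i=p^{\rho_i}$ and $I=\{i:q_i<1\}$. The sets $D_i\setminus E_{i+1}$ are disjoint, and the differences $|U_i|-|U_{i+1}|$ sum to $n-1$. Thus $\sum_i\rho_i\le\rho$, and
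$$\prod_iq_i\ge p^\rho,\qquad |I|\le d.\tag{1}$$

**Lemma 10.** *Suppose a pair $(s,a)\in D_i\setminus E_{i+1}$ with $s\in U_{i+1}$ is played. Under any continuation, the probability of returning to $U_{i+1}$ using only pairs of $D_i$ is at most $1-q_i$.*

*Proof.* Consider the finite Markov decision process with the pairs $D_i$ and the absorbing target $U_{i+1}$. States without a pair are dead ends. Let $f$ be the maximal probability of reaching the target, and let $\sigma$ be a positional strategy that attains it from all states.

Suppose all successors of $(s,a)$ have $f=1$. Add to $E_{i+1}$ the pair $(s,a)$ and the pairs that $\sigma$ can use from these successors before reaching the target. The result is an end component inside $D_i$ that contains $v$ and strictly contains $E_{i+1}$. This contradicts the definition of $E_{i+1}$.

So some successor has $f<1$. In the Markov chain induced by $\sigma$, a simple path leads from this successor, within $U_i\setminus U_{i+1}$, to a state with $f=0$. Together with the step $(s,a)$, this path has at most $|U_i|-|U_{i+1}|$ steps, and it uses distinct pairs of $D_i\setminus E_{i+1}$. At most $\rho_i$ of them are random, so it has probability at least $q_i$. Thus $\sigma$ fails with probability at least $q_i$, and no continuation does better than $\sigma$. ∎

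*Proof of Lemma 6.* Let $t$ be a live position, and use the decomposition above for $v=s_t$. An *excursion* is the part of the run between two consecutive visits to $v$. Let $x_i(t)$ be the number of excursions after $t$ that

- contain a pair outside $E_{i+1}$, and
- are completed before any pair outside $D_i$ is played after $t$.

The *label* of $t$ is $(v,x_0(t),\dots,x_h(t))$.

**Distinct labels.** Let $t<u$ be live positions at state $v$, with $\mathrm{top}(t,u)$ of parity $c$. All pairs played between them lie in $D_0$. Let $i\le h$ be the largest index such that they all lie in $D_i$.

They do not all lie in $E_{i+1}$. For $i=h$ this set is empty. For $i<h$ they would include a pair of $E_{i+1}\setminus D_{i+1}$, and then $\mathrm{top}(t,u)$ would be the highest priority of $E_{i+1}$, which has parity $1-c$.

Hence $x_i(t)\ge x_i(u)+1$. Live positions of a $c$-chain therefore have distinct labels, provided the labels are finite.

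**Tail bound.** Condition on the history up to $t$. We claim that, for all integers $m_0,\dots,m_h\ge0$, with $0^0=1$,
$$\Pr\bigl(x_i(t)\ge m_i\text{ for all }i\bigr)\le\prod_i(1-q_i)^{m_i}.\tag{2}$$

An *$i$-attempt* occurs when an excursion, possibly one that is never completed, plays its first pair outside $E_{i+1}$, and all pairs since $t$, including this one, lie in $D_i$. The attempt *succeeds* if the excursion is completed within $D_i$. An attempt starts in $U_{i+1}$, so by Lemma 10 it succeeds with conditional probability at most $1-q_i$. An attempt that fails is the last $i$-attempt. Thus $x_i(t)\ge m_i$ means that the first $m_i$ $i$-attempts occur and succeed.

For $j>i$ we have $D_j\subseteq E_{i+1}$. So $x_j(t)$ is already determined when the action of the first $i$-attempt is chosen, before its successor is drawn. Take the least $i$ with $m_i>0$, and condition successively on its $m_i$ attempts. This bounds the left side of (2) by
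$$(1-q_i)^{m_i}\,\Pr\bigl(x_j(t)\ge m_j\text{ for all }j>i\bigr).$$
Induction gives (2).

**Exceptional positions.** Put $W(x)=\prod_i(1-q_i)^{x_i}$ and $b=\eta^24^{-d}$. Call a live position $t$ *exceptional* if $W(x(t))<b$. A non-exceptional live position has a finite label, with $x_i(t)=0$ for $i\notin I$. By (2), these two properties also hold almost surely at every live position.

For $i\in I$, the increasing function $m\mapsto(1-q_i)^{-m/2}$ is a nonnegative combination of indicators of the sets $\{m\ge j\}$. By (2), the expectation of $W^{-1/2}$ is therefore at most its expectation for independent geometric variables, for which (2) is an equality:
$$\mathbb E\bigl[W(x(t))^{-1/2}\bigr]\le\prod_{i\in I}\frac{q_i}{1-\sqrt{1-q_i}}=\prod_{i\in I}\bigl(1+\sqrt{1-q_i}\bigr)\le2^d.$$
By Markov's inequality, $t$ is exceptional with probability at most $2^d\sqrt b=\eta$. This proves the first claim.

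**Counting labels.** We use $(1-q)^\theta\le1-\theta q$ and (1). For fixed $v$, the number of vectors $x$ with $W(x)\ge b$ is at most
$$\sum_x\Bigl(\frac{W(x)}b\Bigr)^{\theta}=b^{-\theta}\prod_{i\in I}\frac1{1-(1-q_i)^\theta}\le b^{-\theta}\theta^{-d}p^{-\rho}\le(4/\theta)^d\eta^{-2\theta}p^{-\rho}.$$
There are at most $n$ choices of $v$, and labels along a $c$-chain are distinct. This proves the second claim. ∎

## 4 The Optimal Episode Length

We now show that the exponent 2 cannot be lowered, and that memory is needed to attain it. The examples are ladders that fall back to their first state, a standard source of slow convergence (cf. [1, 10]).

**Theorem 11.** *Let $1\le\rho\le n-1$, $0<p\le1/2$ and $0<\delta<1/8$, and put $\tau_0=(n-\rho)p^{-\rho}$. Suppose $\mathcal M$ has error at most $\delta$ on all games with parameters $n,\rho,p$ and priorities in $[k]$.*

1. *On one of these games, its episode length is at least $\frac18\tau_0^2\log_2\frac1{2\delta}$.*
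2. *If $\mathcal M$ is memoryless, then on one of these games its episode length is at least $(\tau_0/(16\delta))^k$.*

*Proof.* Put $\ell=n-\rho$ and $q=p^\rho\le1/2$. The *ladder* has states $1,\dots,n$, and a *climb* action at each state $i<n$. For $i<\ell$, the climb leads to $i+1$. For $i\ge\ell$, it leads to $i+1$ with probability $p$ and to 1 otherwise. All games below add only non-random actions and start in state 1.

Let $X$ be the number of climbs needed to get from 1 to $n$. Each ascent from 1 takes at least $\ell$ climbs, and reaches $n$ without falling with probability $q$. If the first $\lceil x/\ell\rceil-1$ ascents fail, then $X\ge x$. As $1-q\ge4^{-q}$, we get
$$\Pr(X\ge x)\ge4^{-x/\tau_0}\qquad\text{for all real }x\ge0.\tag{3}$$

*First claim.* We use two games.

- In $\mathbb G_1$, climbs have priority 0, and state $n$ returns to 1 with priority 1. This Markov chain has value 1.
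- In $\mathbb G_0$, Max owns all states, and climbs have priority 1. Every state has a self-loop of priority 0, which is the only action at $n$. Almost surely there are only finitely many climbs, so the value is 0.

Let $H$ be the episode length on $\mathbb G_1$, and let $Y$ be the number of 1s read in an episode. Call a step from state $\ell$ a *trial*. The $j$-th trial occurs no earlier than step $j\ell$, so an episode contains at most $H/\ell$ trials in expectation. Independently of the past, a trial reaches $n$ without falling with probability $q$. Every 1 follows a separate successful trial, so $\mathbb E[Y]\le qH/\ell=H/\tau_0$.

For $m=\lfloor4H/\tau_0\rfloor$, Markov's inequality gives $\Pr(Y>m)\le1/4$. Hence, with probability at least $1/2$, the monitor accepts after reading at most $m$ 1s.

In $\mathbb G_0$, let Max simulate $\mathbb G_1$ privately. He loops on each simulated 0, and climbs on each simulated 1 for as long as he can. He can reproduce the first $m$ 1s whenever $X\ge m$, and this event is independent of the simulation and of the monitor's randomness. By (3),
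$$\delta\ge\mathrm{Val}(\mathbb G_0\otimes\mathcal M,1)\ge\tfrac12\,4^{-m/\tau_0}\ge\tfrac12\,2^{-8H/\tau_0^2}.$$
Solving for $H$ gives the claim.

*Second claim.* Give the climbs priority $i$, and let $f_i$ be the probability that the monitor halts before the run reaches $n$. By (3), $\Pr(X\ge\tau_0/2)\ge1/2$. Hence
$$f_i\ge\tfrac12\bigl(1-e^{-\alpha_i\tau_0/2}\bigr)\ge\tfrac14\min\{1,\alpha_i\tau_0/2\}.$$

For $i<k-1$, let state $n$ return to 1 with priority $i+1$. The verdict is then wrong with probability $f_i/(f_i+(1-f_i)\alpha_{i+1})$, which forces $f_i\le2\delta\alpha_{i+1}$. For $i=k-1$, let state $n$ loop with priority $k-2$, which forces $f_{k-1}\le\delta$.

With $\alpha_k=1$, we have $f_i\le2\delta\alpha_{i+1}<1/4$ for all $i\in[k]$. Therefore $\alpha_i\le16\delta\alpha_{i+1}/\tau_0$, and $\alpha_0\le(16\delta/\tau_0)^k$. On a ladder with only priority 0, the episode length is $1/\alpha_0$. ∎

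If the number of states of the monitor is unrestricted, the loss $\gamma$ in Corollary 8 disappears.

**Theorem 12.** *For all $k,n,\rho,p$ and $\delta\in(0,1/2]$, some deterministic monitor has error at most $\delta$ on all games with these parameters, and episode length*
$$O\bigl(16^{\min(k,\rho)}\,\tau^2\log(1/\delta)\bigr),$$
*where the implied constant is absolute.*

*Proof.* A set of positions in which all 0-chains and all 1-chains have size at most $N$ has at most $N^2$ elements. This is the Erdős–Szekeres argument [7]. Assign to each position the sizes of the largest 0-chain and the largest 1-chain in the set that end there. If $t<u$ and $\mathrm{top}(t,u)$ has parity $c$, then $u$ extends every $c$-chain that ends in $t$. So distinct positions receive distinct pairs of sizes.

Apply Lemma 6 with $\theta=1$ and $\eta=1/32$, so that its bound is $N=2^{10}4^{\min(k,\rho)}\tau$. The monitor stores the first $H=\lceil2N^2\rceil$ priorities. It accepts if and only if some set containing at least three quarters of the positions $0,\dots,H$ has no 0-chain of size above $N$.

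In a $c$-play, Markov's inequality shows that with probability at least $7/8$, at most a quarter of these positions are exceptional. Suppose this happens and position $H$ is live.

- If $c=0$, the non-exceptional positions make the monitor accept.
- If $c=1$, the non-exceptional positions contain no 1-chain of size above $N$. A set witnessing acceptance would share at least $(H+1)/2>N^2$ positions with them, contradicting the first paragraph. So the monitor rejects.

The monitor is thus $1/8$-sound. Apply Lemma 2 with $R=\lceil\log_2(1/\delta)\rceil$. ∎

For $1\le\rho\le n/2$ we have $\tau_0\ge\tau/2$. For fixed $k$ and $\delta<1/8$, Theorems 11 and 12 then show that the optimal episode length is $\Theta(\tau^2\log(1/\delta))$. Moreover, $2^\rho\le\tau$ holds for every game, so Theorem 12 gives episodes of length $O(\tau^6\log(1/\delta))$ with no dependence on $k$ at all.

## 5 Conclusion

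We have given a model-free reduction from stochastic parity games to stochastic reachability games that uses a finite gadget and a single discount factor. With a majority vote, and for a fixed number of priorities, it lowers the episode length from $\Omega((\tau/\delta)^k)$ to $O(\tau^{2+\gamma}\log(1/\delta))$. The exponent 2 and the factor $\log(1/\delta)$ are both necessary for monitors that read only priorities. The lower bound does not address gadgets that observe states or actions, or that give the players additional choices. We have not evaluated the tracker experimentally, and we leave open whether its exponential dependence on $k$ can be avoided.

## References

1. R. Berthon, J.-P. Katoen, and Z. Zhou. A direct reduction from stochastic parity games to simple stochastic games. In *CONCUR*, 2025. arXiv:2506.06223.
2. A. K. Bozkurt, Y. Wang, M. M. Zavlanos, and M. Pajic. Learning optimal strategies for temporal tasks in stochastic games. arXiv:2102.04307.
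3. C. S. Calude, S. Jain, B. Khoussainov, W. Li, and F. Stephan. Deciding parity games in quasipolynomial time. In *STOC*, 2017.
4. K. Chatterjee and N. Fijalkow. A reduction from parity games to simple stochastic games. In *GandALF*, 2011.
5. K. Chatterjee, M. Jurdziński, and T. A. Henzinger. Quantitative stochastic parity games. In *SODA*, 2004.
6. L. de Alfaro. *Formal Verification of Probabilistic Systems*. PhD thesis, Stanford University, 1998.
7. P. Erdős and G. Szekeres. A combinatorial problem in geometry. *Compositio Mathematica*, 2:463–470, 1935.
8. J. Fearnley, S. Jain, S. Schewe, F. Stephan, and D. Wojtczak. An ordered approach to solving parity games in quasi polynomial time and quasi linear space. In *SPIN*, 2017.
9. E. M. Hahn, M. Perez, S. Schewe, F. Somenzi, A. Trivedi, and D. Wojtczak. Model-free reinforcement learning for stochastic parity games. In *CONCUR*, 21:1–21:16, 2020.
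10. R. Ibsen-Jensen and P. B. Miltersen. Solving simple stochastic games with few coin toss positions. In *ESA*, 2012.
11. M. Jurdziński. Small progress measures for solving parity games. In *STACS*, 2000.
12. A. Kozachinskiy and M. Vyalyi. An application of communication complexity, Kolmogorov complexity and extremal combinatorics to parity games. arXiv:1902.07175.
13. K. Lehtinen. A modal μ perspective on solving parity games in quasi-polynomial time. In *LICS*, 2018.
14. M. L. Littman and C. Szepesvári. A generalized reinforcement-learning model: Convergence and applications. In *ICML*, 1996.
15. R. Morris. Counting large numbers of events in small registers. *Communications of the ACM*, 21(10):840–842, 1978.
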